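# Asymptotically Sharp Eigenvalue Conditions for Distributed Gaussian Process Based Visual Pursuit on Undirected Drone Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the gain condition of Saito et al. (2022) for visual pursuit with distributed Gaussian processes can be weakened. For $n$ drones, it requires a network eigenvalue to exceed $\frac{\pi}{4}(1+\sqrt n)$ times the Lipschitz constant of the learned models. We consider fixed undirected unweighted graphs, fixed visibility, isotropic translational gains, and angle errors below $\pi/2$. First, we show that the factor can be lowered to $(\frac17+o(1))\ln n$. It can also be replaced by $(\frac{\mathrm e}{4}+o(1))\ln x$, regardless of $n$, where $x\to\infty$ is either the maximum degree or the ratio of the Lipschitz constant to the coupling gain. Second, we show that both constants are optimal. Below them, we construct networks and datasets for which every Gaussian process is arbitrarily accurate and the target is at rest, yet every drone keeps an estimation error of fixed size.

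**Keywords:** Vision-based control, cooperative control, Gaussian process, grounded Laplacian, lower bound.

## 1. Introduction

A group of camera-equipped robots can follow a target that only some of them see, provided that they exchange their estimates of its pose (Hatanaka et al., 2015). A learned model of the target motion improves this pursuit. However, the model is evaluated at an estimated pose, so it feeds the estimation error back into the observer. The gains must dominate this feedback.

Yamauchi et al. (2021) analyzed this loop for robots that hold the same Gaussian process (GP) model. Saito et al. (2022) gave each drone its own GP expert and fused neighboring predictions by the product of experts (Deisenroth and Ng, 2015). Their ultimate bound is stated under a condition that amounts to

$$\lambda_H>\frac{\pi}{4}(1+\sqrt n)\,L_\mu . \tag{1}$$

Here $\lambda_H$ is the smallest eigenvalue of a grounded Laplacian and $L_\mu$ is the Lipschitz constant of the experts. The dependence on $n$ enters through their matrix $P^i$, whose largest eigenvalue is $(1+\sqrt n)/2$. It arises because each expert is evaluated at its owner's estimate, so that one wrong estimate can enter many predictions.

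Stability guarantees for related schemes cover varying visibility (Yamauchi et al., 2022), consensus (Yang et al., 2021; Lederer et al., 2023) and online learning (Yang et al., 2026). We know of no earlier result on the best possible factor in (1).

The closest mathematical results concern the product of the principal Dirichlet eigenvalue and the maximum of the torsion function. For Euclidean domains it grows at most linearly in the dimension (van den Berg and Carroll, 2009), with optimal coefficient $1/8$ (Vogt, 2016). The elementary graph analogue is $\lambda_H\|H^{-1}\|_\infty\le1+\frac12\ln n$. Combined with Lemma 1 below, it gives the factor $2+\ln n$. This estimate ignores the fact that a link carrying a wrong prediction also pulls the two estimates together. Accounting for both effects leads to a delay differential equation, which determines the sharp constants.

In this paper, we find the optimal factor to leading order under Assumptions 1–4 below. The contributions are as follows:

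1. We give conditions that do not involve $n$, with leading constant $\mathrm e/4$ (Theorem 1).
2. We show that $(\frac17+o(1))\ln n$ can replace the factor in (1) (Theorem 2).
3. We show that neither constant can be lowered, using the nonlinear closed loop with actual GP posteriors and noisy data (Theorem 3).

## 2. Problem Setting

### 2.1 Rigid Body Motion and Network

We use the model of Saito et al. (2022). The drones are $\mathcal V=\{1,\dots,n\}$ and the target has index $0$. A pose $g=(p,R(\theta))$ consists of a position $p\in\mathbb R^3$ and a rotation about the vertical axis. We write

$$\check g=[p^T\ \theta]^T,\qquad vec(g)=[p^T\ \sin\theta]^T,\qquad \mathrm{Ad}_R=\mathrm{diag}(R,1).$$

The target has pose $g_{w0}$ and body velocity $V^b_{w0}(\check g_{w0})\in\mathbb R^4$. Drone $i$ has pose $g_{wi}$, a desired relative pose $g_{di}$, and an estimate $\bar g_{w,i}$ of $g_{w0}$. Its estimation and control errors are

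$$g_{ei}=\bar g_{w,i}^{-1}g_{w0}=(p_{ei},R_{ei}),\qquad g_{ci}=g_{di}^{-1}g_{wi}^{-1}\bar g_{w,i}=(p_{ci},R_{ci}),$$

with angles $\theta_{ei}$ and $\theta_{ci}$. Let $e_{ei}=vec(g_{ei})$ and $e_{ci}=vec(g_{ci})$. The vector $e_i$ stacks these two, and $e$ stacks all $e_i$.

The communication graph has Laplacian $L$, maximum degree $d$, and neighbor sets $\mathcal N_i$. Put $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Let $v_i=1$ if drone $i$ sees the target, and $v_i=0$ otherwise.

**Assumption 1.** The graph is fixed, undirected, unweighted and connected. The $v_i$ are constant and not all zero.

### 2.2 Control Law

Expert $j$ has posterior mean $\mu^{(j)}_m$ and variance $var^{(j)}_m$ for component $m\in\{1,\dots,4\}$. The fused prediction is

$$\mu_m^{poe(i)}=\sum_{j\in\bar{\mathcal N}_i}w_{imj}\,\mu_m^{(j)}(\check{\bar g}_{w,j}).$$

The weights sum to one and are proportional to $1/var_m^{(j)}(\check{\bar g}_{w,j})$. Section 3 uses only that they are nonnegative and sum to one.

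The errors obey $\dot g_{ei}=\hat u_{ei}g_{ei}+g_{ei}\hat V^b_{w0}$ and $\dot g_{ci}=\hat u_{ci}g_{ci}-g_{ci}\hat u_{ei}$, where the hat denotes the twist matrix. The inputs are

$$\begin{aligned}
u_{ei}&=-v_iK_{ei}(e_{ei}-\mathrm{Ad}_{R_{ci}^T}e_{ci})-u_{si},\qquad u_{ci}=-K_{ci}e_{ci}-\mathrm{Ad}_{R_{ci}}u_{si},\\
u_{si}&=k_s\sum_{j\in\mathcal N_i}vec(\bar g_{w,i}^{-1}\bar g_{w,j})+\mathrm{Ad}_{R_{ei}}\mu^{poe(i)} .
\end{aligned}$$

This is the law of Saito et al. (2022). We read the rotation in their matrix $N_i$ as $R_{ci}^T$, as their storage function identity requires.

**Assumption 2.** All gains are positive, $K_{ci}=\mathrm{diag}(k_{ci}I_3,k'_{ci})$ and $K_{ei}=\mathrm{diag}(k_{ei}I_3,k'_{ei})$.

Saito et al. allow arbitrary diagonal gains, but their simulation and experiment both satisfy Assumption 2.

Write the prediction error as $\zeta_i=V^b_{w0}-\mu^{poe(i)}=[(\zeta_i^p)^T\ \zeta^\theta_i]^T$. Since $\bar g_{w,i}^{-1}\bar g_{w,j}=g_{ei}g_{ej}^{-1}$, the closed loop is

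$$\begin{aligned}
\dot p_{ei}&=\hat\omega_{ei}p_{ei}-v_ik_{ei}(p_{ei}-R_{ci}^Tp_{ci})-k_s\sum_{j\in\mathcal N_i}(p_{ei}-R_{ei}R_{ej}^Tp_{ej})+R_{ei}\zeta^p_i,\\
\dot p_{ci}&=\hat\omega_{ci}p_{ci}-k_{ci}p_{ci}+v_ik_{ei}(R_{ci}p_{ei}-p_{ci}),\\
\dot\theta_{ei}&=-v_ik'_{ei}(\sin\theta_{ei}-\sin\theta_{ci})-k_s\sum_{j\in\mathcal N_i}\sin(\theta_{ei}-\theta_{ej})+\zeta^\theta_i,\\
\dot\theta_{ci}&=-k'_{ci}\sin\theta_{ci}+v_ik'_{ei}(\sin\theta_{ei}-\sin\theta_{ci}).
\end{aligned}\tag{2}$$

The matrices $\hat\omega_{ei},\hat\omega_{ci}$ are skew-symmetric, with zero third row and column.

Let $\lambda_{Ki}$ be the smallest eigenvalue of the two quadratic forms $k_{ci}y^2+k_{ei}(x-y)^2$ and $k'_{ci}y^2+k'_{ei}(x-y)^2$. Define

$$H=k_sL+\mathrm{diag}(v_i\lambda_{Ki}),\qquad \lambda_H=\lambda_{\min}(H)>0 .$$

This is the matrix in (1), with the coupling gain $k_s$ written explicitly. Setting $x=1$ and minimizing over $y$ gives

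$$\lambda_{Ki}\le\min\Big\{\frac{k_{ci}k_{ei}}{k_{ci}+k_{ei}},\ \frac{k'_{ci}k'_{ei}}{k'_{ci}+k'_{ei}}\Big\}. \tag{3}$$

### 2.3 Angle and Prediction Errors

**Assumption 3.** For all $i$ and $t\ge0$, we have $|\theta_{ei}|<\pi/2$ and $|\theta_{ci}|<\pi/2$.

**Assumption 4.** The target velocity and the posterior means are bounded. For all $j,m,t$,

$$\big|(V^b_{w0})_m-\mu^{(j)}_m(\check{\bar g}_{w,j})\big|\le\bar\Delta_m+L_{\mu_m}\sqrt{\|p_{ej}\|^2+\theta_{ej}^2},$$

where $\sum_m\bar\Delta_m^2\le\bar\Delta^2$, $\sum_mL_{\mu_m}^2\le L_\mu^2$ and $L_\mu>0$.

Saito et al. also impose Assumption 3. They obtain the inequality in Assumption 4, with a prescribed probability, from the error bound of Srinivas et al. (2012) and the Lipschitz constants of the means. Our upper bounds hold on that event.

### 2.4 Objective

A *network* consists of a graph, the values $v_i$ and the gains, subject to Assumptions 1 and 2. It *tolerates* $L_\mu$ if there is a constant $C$ such that

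$$\limsup_{t\to\infty}\|e(t)\|\le C\bar\Delta$$

for every $\bar\Delta$ and all targets, experts and solutions satisfying Assumptions 3 and 4. In other words, accurate learning guarantees accurate pursuit.

The best possible factor in (1) is

$$\Gamma_n=\sup\{\lambda_H/L_\mu:\ \text{the network has $n$ drones and does not tolerate }L_\mu\}.$$

Our goal is to determine $\Gamma_n$ to leading order.

## 3. Sufficient Gain Conditions

### 3.1 Bound on Asymptotic Errors

We first reduce the dynamics to a static inequality on the graph. The use of upper limits follows the fluctuation method of Hirsch et al. (1985). For a vector $r$, let $r^2$ be its entrywise square and let $r_i^*=\max_{j\in\bar{\mathcal N}_i}r_j$.

**Lemma 1.** Under Assumptions 1–4, there is $r\in[0,\infty)^n$ such that $\limsup_t\|e_i\|\le\sqrt2\,r_i$ and

$$(Hr^2)_i\le2r_i(L_\mu r_i^*+\bar\Delta),\qquad i\in\mathcal V. \tag{4}$$

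*Proof.* Let $U=\frac12\sum_i(\|p_{ei}\|^2+\|p_{ci}\|^2)$. By (2),

$$\begin{aligned}\dot U={}&-k_s\sum_{\text{edges }ij}\|R_{ei}^Tp_{ei}-R_{ej}^Tp_{ej}\|^2\\&-\sum_i\big(k_{ci}\|p_{ci}\|^2+v_ik_{ei}\|p_{ei}-R_{ci}^Tp_{ci}\|^2\big)+\sum_ip_{ei}^TR_{ei}\zeta^p_i .\end{aligned}$$

The reverse triangle inequality and $\lambda_H>0$ give

$$\dot U\le-c_0U+\sqrt{2U}\,\Big(\sum_i\|\zeta_i^p\|^2\Big)^{1/2}, \tag{5}$$

where $c_0>0$ depends only on the network. Hence the positions are bounded. Denote the upper limits of $\|p_{ei}\|,\|p_{ci}\|,|\theta_{ei}|,|\theta_{ci}|,\|\zeta^p_i\|,|\zeta_i^\theta|$ by $P_i,P_i',\Theta_i,\Theta_i',\bar\zeta^p_i,\bar\zeta^\theta_i$.

We use the following fact. If $y(t)$ is bounded and $\dot y\le\Phi(y)+o(1)$ with $\Phi$ continuous, then $\Phi(\limsup y)\ge0$. Otherwise, at large times, $y$ would decrease at a fixed rate whenever it is near its upper limit, which is impossible.

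Applying this fact to $\|p_{ci}\|^2$ and $\theta_{ci}^2$ gives

$$P_i'\le\frac{v_ik_{ei}}{k_{ci}+k_{ei}}P_i,\qquad \sin\Theta_i'\le\frac{v_ik'_{ei}}{k'_{ci}+k'_{ei}}\sin\Theta_i. \tag{6}$$

For the coupling terms, we use

$$2p^T(p-Rp')\ge\|p\|^2-\|p'\|^2,\qquad 2a\sin(a-b)\ge a^2-b^2\quad(|a|,|b|\le\pi/2).$$

To check the second inequality, assume by symmetry that $a\ge0$ and put $u=a-b\le\pi$. The claim becomes $2a(u-\sin u)\le u^2$. It is clear for $u\le0$. For $u\in[0,\pi]$ it follows from $\sin u\ge u(1-u/\pi)$.

Now apply the fact to $\|p_{ei}\|^2$ and $\theta_{ei}^2$:

$$\begin{aligned}
k_s(LP^2)_i+2v_ik_{ei}P_i(P_i-P_i')&\le2P_i\bar\zeta^p_i,\\
k_s(L\Theta^2)_i+2v_ik'_{ei}\Theta_i(\sin\Theta_i-\sin\Theta_i')&\le2\Theta_i\bar\zeta^\theta_i .
\end{aligned}$$

By (3), (6) and $2\sin\Theta_i\ge\Theta_i$, the left sides are at least $(HP^2)_i$ and $(H\Theta^2)_i$.

Set $r_i^2=P_i^2+\Theta_i^2$. By Assumption 4, component $m$ of $\zeta_i$ is asymptotically bounded by $\bar\Delta_m+L_{\mu_m}r_i^*$. Therefore

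$$(\bar\zeta_i^p)^2+(\bar\zeta_i^\theta)^2\le(\bar\Delta+L_\mu r_i^*)^2.$$

Adding the two inequalities and using Cauchy–Schwarz proves (4). The bound on $e_i$ follows from (6). ∎

### 3.2 Conditions Independent of the Number of Drones

The first part of the next lemma is the Stroock–Varopoulos argument (Varopoulos, 1985). The second part shows that a link joining very different errors dissipates more than its prediction injects.

**Lemma 2.** Let $r\ge0$ satisfy (4). Let $F\ge0$ be increasing and $C^1$ on $[0,\max_i r_i]$, and set $G(z)=\int_0^z\sqrt{2uF'(u)}\,du$. Then

$$\lambda_H\sum_iG(r_i)^2\le2\sum_ir_iF(r_i)(L_\mu r_i^*+\bar\Delta). \tag{7}$$

Moreover, let $\varepsilon\in(0,1)$ and $B=1+L_\mu/(\varepsilon k_s)$. There are $r_i^+\in\{r_i,r_i^*\}$ with $F(r_i^+)\le BF(r_i)$ such that

$$(1-\varepsilon)\lambda_H\sum_iG(r_i)^2\le2\sum_ir_iF(r_i)(L_\mu r_i^++\bar\Delta). \tag{8}$$

*Proof.* Define

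$$E=\sum_iF(r_i)(Hr^2)_i=k_s\sum_{\text{edges }ij}(F(r_i)-F(r_j))(r_i^2-r_j^2)+\sum_iv_i\lambda_{Ki}F(r_i)r_i^2 .$$

Cauchy–Schwarz gives $(G(a)-G(b))^2\le(a^2-b^2)(F(a)-F(b))$, and in particular $G(a)^2\le a^2F(a)$. Thus $E\ge\lambda_H\sum_iG(r_i)^2$. By (4), $E$ is at most the right side of (7), which proves (7).

Put $r_i^+=r_i^*$ if $F(r_i^*)\le BF(r_i)$. Otherwise put $r_i^+=r_i$, and choose a neighbor $j$ with $r_j=r_i^*>r_i$. In this second case,

$$2L_\mu r_iF(r_i)(r_j-r_i)\le L_\mu F(r_i)(r_j^2-r_i^2)\le\varepsilon k_s(F(r_j)-F(r_i))(r_j^2-r_i^2).$$

An edge can be chosen only by its endpoint with the smaller value of $r$. Hence replacing every $r_i^*$ by $r_i^+$ lowers the right side of (7) by at most $\varepsilon E$. This proves (8). ∎

**Theorem 1.** Suppose that Assumptions 1–4 hold. For $q\ge1$ and $\varepsilon\in(0,1)$, let $\kappa$ be either of

$$\kappa_1=\frac{4q}{(q+2)^2}\lambda_H-(d+1)^{\frac1{q+2}}L_\mu,\qquad
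\kappa_2=\frac{4q(1-\varepsilon)}{(q+2)^2}\lambda_H-\Big(1+\frac{L_\mu}{\varepsilon k_s}\Big)^{\frac1q}L_\mu .$$

If $\kappa>0$, then $\limsup_t\|e\|\le\sqrt{2n}\,\bar\Delta/\kappa$. In particular, for every $n$, each of the following conditions implies that the network tolerates $L_\mu$:

- (a) $\lambda_H\ge(\frac{\mathrm e}4+o(1))L_\mu\ln d$, as $d\to\infty$;
- (b) $\lambda_H\ge(\frac{\mathrm e}4+o(1))L_\mu\ln(L_\mu/k_s)$, as $L_\mu/k_s\to\infty$;
- (c) $k_s\ge L_\mu$ and $\lambda_H\ge4.5L_\mu$.

*Proof.* Take $F(z)=z^q$, so that $G(z)^2=8qz^{q+2}/(q+2)^2$. For $\kappa_1$, use (7), Hölder's inequality and $\sum_i(r_i^*)^{q+2}\le(d+1)\sum_ir_i^{q+2}$. For $\kappa_2$, use (8) and $r_i^+\le B^{1/q}r_i$. In both cases,

$$\kappa\sum_ir_i^{q+2}\le\bar\Delta\sum_ir_i^{q+1}.$$

The power mean inequality then gives $\|r\|\le\sqrt n\,\bar\Delta/\kappa$.

For (a), take $q=\ln d$. For (b), take $q=1/\varepsilon=\ln(L_\mu/k_s)$. For (c), take $q=4$ and $\varepsilon=1/5$, which gives $\kappa_2\ge(1.6-6^{1/4})L_\mu>0$. ∎

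### 3.3 A Delay Equation

For $J\ge0$, let $\phi$ be the continuous solution of

$$\phi(s)=1\quad(s\le0),\qquad \phi'(s)=-\phi(s-J)\quad(s>0).$$

Let $Z=Z(J)\in(0,\infty]$ be its first zero. Up to $Z$, the function $\phi$ is nonincreasing and 1-Lipschitz. We write $s_+=\max\{s,0\}$.

In the proofs below, $\phi$ describes the errors of the drones, sorted in decreasing order, against the logarithm of their rank. The delay $J$ measures how far in rank a harmful prediction can travel over one link. The same $J$ measures how many drones must have nearly the largest error. The logarithm of the network size therefore corresponds to $J+Z(J)$.

Part (a) of the next lemma is the classical $1/\mathrm e$ criterion (see Győri and Ladas, 1991).

**Lemma 3.** (a) $Z(J)<\infty$ if and only if $J>1/\mathrm e$. (b) $J+Z(J)\ge7/4$, with equality at $J=5/8$.

*Proof.* (a) On $[0,Z)$, the function $\rho=-\phi'/\phi$ satisfies $\rho(s)=\exp\int_{(s-J)_+}^s\rho$ and $\rho(0)=1$. If $J\le1/\mathrm e$, this identity excludes a first point where $\rho=\mathrm e$. Hence $\phi(s)\ge\exp(-\mathrm es)$ and $Z=\infty$.

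Conversely, let $J>0$ and $Z=\infty$. Integrating the equation over $[s,s+J/2]$ gives $\phi(s)\ge\frac J2\phi(s-J/2)$, so $\rho(s)\le4/J^2$ for $s\ge J$. Thus $\rho_0=\liminf\rho$ lies in $[1,\infty)$ and satisfies $\rho_0\ge\exp(J\rho_0)\ge\mathrm eJ\rho_0$. This forces $J\le1/\mathrm e$.

(b) We may assume $1/\mathrm e<J<7/4$. The map $\psi\mapsto1-\int_0^{s_+}\psi(u-J)\,du$ reverses order and fixes $\phi$. Applying it three times to $\phi\le1$ gives $\phi\ge\phi_3$ on $[0,Z]$, where

$$\phi_2(s)=1-s_++\tfrac12(s-J)_+^2,\qquad \phi_3(s)=\phi_2(s)-\tfrac16(s-2J)_+^3 .$$

For $0\le u\le\frac74-2J$, the inequality $\frac12z_+^2\ge\frac23z-\frac29$ gives $\phi_2(u)\ge\frac79-\frac{u+2J}3\ge\frac7{36}$. Since $\phi_3'(s)=-\phi_2(s-J)$, the function $\phi_3$ is strictly decreasing on $[0,\frac74-J]$. At the right endpoint,

$$\phi_3(\tfrac74-J)=J-\tfrac34+\tfrac12(\tfrac74-2J)_+^2-\tfrac92(\tfrac7{12}-J)_+^3 .$$

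For $J\ge3/4$ this is nonnegative. For $J<3/4$ it equals

$$2(J-\tfrac58)^2-\tfrac92(\tfrac7{12}-J)_+^3,$$

which is nonnegative because $(\frac7{12}-J)_+\le\min\{\frac49,|J-\frac58|\}$. Hence $Z\ge\frac74-J$.

Finally, $\phi=\phi_2$ on $[0,2J]$. For $J=5/8$, the first zero of $\phi_2$ is $9/8<2J$. ∎

### 3.4 Condition in Terms of the Number of Drones

**Theorem 2.** For every $c>1/7$ there are $n_0$ and $C$ with the following property. If Assumptions 1–4 hold, $n\ge n_0$ and $\lambda_H\ge cL_\mu\ln n$, then

$$\limsup_{t\to\infty}\|e\|\le\frac{C\sqrt n\,\bar\Delta}{\lambda_H},\qquad \max_i\limsup_{t\to\infty}\|e_i\|\le\frac{C\bar\Delta\ln n}{\lambda_H}.$$

*Proof.* Increase $L_\mu$ so that $\lambda_H=cL_\mu\ln n$. It suffices to show that, for large $n$, (4) implies

$$\max_ir_i\le C_1\bar\Delta/L_\mu \tag{9}$$

with $C_1$ depending only on $c$. The second bound is then immediate. For the first, (7) with $F(z)=z^2$ gives $\lambda_H\sum_i r_i^4\le2(C_1+1)\bar\Delta\sum_i r_i^3$, and the power mean inequality applies.

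Suppose that no such $C_1$ exists. By homogeneity of (4), there is a sequence of its solutions with

$$n\to\infty,\qquad k_s=1,\qquad\max_ir_i=1,\qquad\bar\Delta/L_\mu\to0 .$$

Fix $c'\in(1/7,c)$ and $\varepsilon>0$ with $(1-\varepsilon)c>c'$. Put $T=4c'\ln n$ and $\alpha=1/(4c')$. Then $n=\mathrm e^{\alpha T}$ and $\alpha<7/4$.

*Step 1: many errors are nearly maximal.* Fix $z\in(0,1)$, and let $M(z)$ be the number of $j$ with $r_j>z$. Take $i$ with $r_i=1$. Since $H_{ii}\ge\lambda_H$,

$$(1-z^2)(\lambda_H+1-M(z))\le(Hr^2)_i\le2(L_\mu+\bar\Delta)=o(\lambda_H).$$

Thus, eventually,

$$M(z)\ge(1+\lambda_H)/2. \tag{10}$$

Since $M(z)\le n$, we may pass to a subsequence along which $T^{-1}\ln(1+\lambda_H)\to J\in[0,\alpha]$. The constant in Lemma 2 then satisfies $B\le1+\lambda_H=\mathrm e^{(J+o(1))T}$.

*Step 2: the test function.* Choose $S$ with $\alpha-J<S<\frac74-J$. By Lemma 3, $0<S<Z(J)$, so $z_0=\phi(S)>0$. Define $\psi$ on $[z_0,1]$ by

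$$\psi(\phi(s))=S-s,\qquad 0\le s\le S .$$

Extend it affinely to a $C^1$ function on $[0,1]$. Then $\psi'>0$, $\psi(z_0)=0$, $\psi(1)=S$ and $1/\psi'(\phi(s))=\phi(s-J)$.

Apply Lemma 2 with $F=\mathrm e^{T\psi}$. We have

$$G(z)=\int_0^z\sqrt{\frac{8u}{T\psi'(u)}}\;d\big(\mathrm e^{T\psi(u)/2}\big).$$

Restrict this integral to $[z-T^{-1/2},z]$. Uniformly for $z=\phi(s)\in[z_0,1]$, we obtain

$$G(z)^2\ge(1-o(1))\,\frac{8z\,\phi(s-J)}{T}\,F(z). \tag{11}$$

*Step 3: the contradiction.* By (8), the numbers

$$D_i=(1-\varepsilon)\lambda_HG(r_i)^2-2r_iF(r_i)(L_\mu r_i^++\bar\Delta)$$

have a nonpositive sum.

Suppose that $r_i=\phi(s)\ge z_0$. The bound $F(r_i^+)\le BF(r_i)$ gives $\psi(r_i^+)\le\psi(r_i)+J+o(1)$, so $r_i^+\le\phi(s-J)+o(1)$. Using (11) and $4\lambda_H/T=cL_\mu/c'$, we get

$$D_i\ge2L_\mu r_iF(r_i)\Big[\Big(\frac{(1-\varepsilon)c}{c'}-1\Big)\phi(s-J)-o(1)\Big]\ge c_2L_\mu F(r_i)$$

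for a constant $c_2>0$ and all large $n$. If instead $r_i<z_0$, then $F(r_i)\le1$ and $D_i\ge-3L_\mu$.

Consequently, $c_2M(z)\mathrm e^{T\psi(z)}\le3n$ for each fixed $z\in(z_0,1)$. Take logarithms, divide by $T$ and use (10) to get $J+\psi(z)\le\alpha$. Letting $z\to1$ gives $J+S\le\alpha$, contrary to the choice of $S$. ∎

## 4. Lower Bounds

We arrange the drones in layers of geometrically increasing size, and only the last layer sees the target. Dense links between consecutive layers make $\lambda_H$ large. The better trained experts are placed in the earlier layers, where the pose estimates are worse. Sparse long links then carry their predictions to later layers.

### 4.1 Network

**Lemma 4.** Fix $J>1/\mathrm e$ and $c_1<1/4$. For large $n$, define $T$ by $n=T^3\mathrm e^{(J+Z(J))T}$. There is an $n$-drone network, with $k_s=1$ and all other gains equal to a common value $k_e$, that admits a partition $\mathcal V_0,\dots,\mathcal V_N$ and numbers $x_0>\dots>x_N>0$, $\nu>0$, with the following properties.

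- (a) $\lambda_H\ge c_1T\nu$. Both $\ln\nu$ and $\ln d$ equal $(J+o(1))T$.
- (b) Let $\mathbf x\in\mathbb R^n$ equal $x_l$ on $\mathcal V_l$. For $i\in\mathcal V_l$, let $l^-$ be the smallest index of a layer that meets $\bar{\mathcal N}_i$. Then

$$(L\mathbf x)_i+v_ik_ex_l\le\nu\,x_{l^-}. \tag{12}$$

*Proof.* Fix $\beta\in(1,2]$ such that, with $h=\ln\beta$,

$$\frac{(\sqrt\beta-1)^2}{\beta(\beta-1)h}>c_1 .$$

This is possible because the left side tends to $1/4$ as $\beta\to1$. Implied constants below depend only on $\beta$ and $J$. Set

$$N=\lfloor ZT/h\rfloor,\quad Q=\lfloor JT/h\rfloor,\quad A=\lceil T^2\mathrm e^{JT}\rceil,\quad k_e=\beta A,\quad\nu=\beta(\beta-1)hA/T .$$

*The graph.* Round the numbers $n\beta^l/\sum_{j=0}^N\beta^j$ up or down to obtain layer sizes $n_l$ with sum $n$. For large $n$,

$$n_l\ge(1-1/\beta)T^3\mathrm e^{JT}-1\ge A.$$

Let $v_i=1$ exactly on $\mathcal V_N$. There are three kinds of links.

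1. Join each drone of $\mathcal V_{l+1}$ to $A$ drones of $\mathcal V_l$, assigned in consecutive cyclic blocks. Each drone of $\mathcal V_l$ receives $An_{l+1}/n_l+O(1)=\beta A+O(1)$ of these links.
2. For $l\ge2$, join each drone of $\mathcal V_l$ to one drone of $\mathcal V_{(l-Q)_+}$, assigned cyclically. Each drone meets $O(\sum_{j\le Q}\beta^j)=O(A/T^2)$ of these links.
3. Join the drones of $\mathcal V_0$ by a path.

The graph is connected, $d$ is of order $A$, and $l^-=(l-Q)_+$.

*The eigenvalue.* Deleting links can only decrease $\lambda_H$. Let $H_0$ be the matrix obtained by keeping only links of the first kind, and let $y$ equal $\beta^{-l/2}$ on $\mathcal V_l$. In an interior layer,

$$\frac{(H_0y)_i}{y_i}=A(1-\sqrt\beta)+(\beta A+O(1))(1-\beta^{-1/2})=A(\sqrt\beta-1)^2+O(1).$$

In layer $0$, the negative first term is absent. In layer $N$, the second term is replaced by $\lambda_{Ki}=\frac{3-\sqrt5}2\beta A\ge(1-\beta^{-1/2})\beta A$.

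The matrix $H_0$ is symmetric with nonpositive off-diagonal entries, so its smallest eigenvalue has a nonnegative eigenvector. Pairing this eigenvector with $H_0y$ gives Barta's bound $\lambda_{\min}(H_0)\ge\min_i(H_0y)_i/y_i$. Hence $\lambda_H\ge A(\sqrt\beta-1)^2-O(1)$, and (a) follows.

*The profile.* Define

$$\sigma_l=\phi(lh/T-J),\qquad s_l=\sigma_l(1-\beta^{-l-1}),\qquad x_l=\frac hT\sum_{j=l}^Ns_j,$$

and put $s_{-1}=0$. The $\sigma_l$ are nonincreasing and lie in $[\phi(Z-J),1]$, where $\phi(Z-J)>0$. Their monotonicity gives

$$\beta s_l-s_{l-1}\le(\beta-1)\sigma_l .$$

Since $\sum_j\beta^{-j}=O(1)$, comparison with an integral gives

$$x_l=\int_{lh/T}^Z\phi(u-J)\,du+O(1/T)=\phi(lh/T)+O(1/T).$$

In particular, $x_{l^-}=(1+O(1/T))\sigma_l$ uniformly in $l$.

Links of the second kind contribute $O(A/T^2)$ to $(L\mathbf x)_i$, and links of the third kind contribute zero. In the last layer, $k_ex_N=\beta Ahs_N/T$. Therefore, in every layer,

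$$(L\mathbf x)_i+v_ik_ex_l=\frac{hA}T(\beta s_l-s_{l-1})+O(A/T^2)\le(1+o(1))\frac\nu\beta\,x_{l^-}.$$

This proves (b) for large $n$. ∎

### 4.2 Offline Training Data

All experts use the zero prior mean and the fixed kernel $k(\xi,\xi')=\exp(-\|\xi-\xi'\|^2/2)$ on $\mathbb R^4$. Observations have independent Gaussian noise of a fixed positive variance.

Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space, and write $k_\xi=k(\cdot,\xi)$. We have $\|k_\xi\|_k=1$ and $\|k_\xi-k_{\xi'}\|_k\le\|\xi-\xi'\|$. Thus the norm of a function bounds both its absolute value and its Lipschitz constant.

For $a>0$, take the target velocity field

$$V^b_{w0}(\xi)=[0\ \ 0\ \ f(\xi)\ \ 0]^T,\qquad f(\xi)=a\,\xi_3\exp(-\|\xi\|^2/2). \tag{13}$$

The function $f$ is $a$ times the derivative of $k_{\xi'}$ with respect to $\xi_3'$ at $0$, so $\|f\|_k=a$. A target placed at $\xi=0$ stays at rest.

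**Lemma 5.** Let $\mathcal K$ be a compact box with $0$ in its interior, and let $\eta\in(0,1)$. There are finite lists of training inputs in $\mathcal K$, one for each drone, with the following properties.

- (a) With probability at least $1-\eta$, we have $\|\mu_m^{(j)}-(V^b_{w0})_m\|_k\le\eta$ for all $j,m$.
- (b) If $i$ is in an earlier layer than $j$, then $\max_{\mathcal K}var_3^{(i)}\le\frac\eta n\min_{\mathcal K}var_3^{(j)}$.

*Proof.* Take a finite net in $\mathcal K$ containing $0$, and let $\Pi$ be the orthogonal projection onto the span of its kernel functions. As the mesh tends to zero, $\sup_{\xi\in\mathcal K}\|k_\xi-\Pi k_\xi\|_k\to0$. Also $\|f-\Pi f\|_k\to0$, because $f$ is a limit of difference quotients of kernel functions centered in $\mathcal K$.

Observe each net point $M$ times. This is equivalent to observing it once with the noise variance divided by $M$. The kernel matrix of the net is invertible. Hence, as $M\to\infty$, each posterior mean converges in norm, in probability, to $\Pi(V^b_{w0})_m$. The posterior variance converges uniformly to $\|k_\xi-\Pi k_\xi\|_k^2$.

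Thus one list of inputs can achieve the accuracy in (a), with failure probability at most $\eta/n$, and with variance below any prescribed positive number on $\mathcal K$.

For any finite list, the variance is continuous, positive and independent of the observed values. Choose lists for layers $N,N-1,\dots,0$ in turn, making the variance small enough for (b) each time. A union bound gives (a). ∎

### 4.3 Instability Analysis

**Theorem 3.** Fix either (a) $c<1/7$ or (b) $c<\mathrm e/4$. For every sufficiently large $n$, there are an $n$-drone network and a number $L_\mu$ such that, respectively,

- (a) $\lambda_H\ge cL_\mu\ln n$;
- (b) $\lambda_H\ge cL_\mu\ln\max\{d,L_\mu/k_s\}$, where $d$ and $L_\mu/k_s$ both tend to infinity with $n$.

In both cases, there are a field (13) and $b_0>0$ with the following property. Let the target rest at the origin. For every sufficiently small $\eta>0$, there are training inputs and an initial error of norm $O(\sqrt\eta)$ such that, with probability at least $1-\eta$, Assumptions 3 and 4 hold with $\bar\Delta=2\eta$, and yet

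$$\liminf_{t\to\infty}\|e_{ei}(t)\|\ge b_0\qquad\text{for every }i\in\mathcal V .$$

The number $b_0$ does not depend on $\eta$. In particular, the network does not tolerate $L_\mu$.

*Proof.* In case (a), take $J=5/8$, so that $\ln n=(\frac74+o(1))T$ by Lemma 3. In case (b), take $J>1/\mathrm e$ with $1/(4J)>c$. Apply Lemma 4 with $c_1$ close to $1/4$, and fix the ratio $L_\mu/\nu>1$ close to $1$. The required eigenvalue inequality then holds for large $n$.

Fix this network and numbers $\nu<a'<a<L_\mu$. From now on, constants may depend on these choices, but not on $\eta$ or the data.

Let $X_i$ and $Y_i$ be the vertical components of $p_{ei}$ and $p_{ci}$. Start from $X(0)=2\sqrt\eta\,\mathbf x$, with all other error coordinates equal to zero.

*Step 1: bounds that hold for any fusion weights.* Suppose that the event in Lemma 5(a) occurs. For small $\eta$, Assumption 4 holds with $\bar\Delta=2\eta$, since $(a+\eta)^2+3\eta^2\le L_\mu^2$. The third component of $\zeta_i=-\mu^{poe(i)}$ is bounded by $a+1$, and the others are bounded by $\eta$.

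By (5), $\|p_{ei}\|\le C_0$ for a constant $C_0$. All rotations are about the vertical axis, so (5) also holds for the horizontal components alone. These therefore remain $O(\eta)$.

Let $\vartheta$ collect all angles. Without input, the Jacobian of their equations at zero is minus the matrix of the positive definite form

$$\theta_e^TL\theta_e+k_e\sum_i\big(\theta_{ci}^2+v_i(\theta_{ei}-\theta_{ci})^2\big).$$

So $\frac{d}{dt}\|\vartheta\|^2\le-c_3\|\vartheta\|^2+2\sqrt n\,\eta\|\vartheta\|$ on a fixed neighborhood of zero, with $c_3>0$. Since $\vartheta(0)=0$, the angles remain $O(\eta)$, and Assumption 3 holds.

As $\bar g_{w,j}=g_{ej}^{-1}$, all estimates stay in $\mathcal K=[-C_0,C_0]^3\times[-1,1]$. This box does not depend on the data, so we may use it in Lemma 5.

*Step 2: the vertical dynamics.* Put $\chi(u)=u\exp(-u^2/2)$. The estimate of drone $j$ has height $-X_j$, and its other coordinates are $O(\eta)$. Hence

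$$-\mu_3^{(j)}(\check{\bar g}_{w,j})=a\chi(X_j)+O(\eta).$$

For $i\in\mathcal V_l$, Lemma 5(b) shows that experts outside $\mathcal V_{l^-}$ have total weight at most $\eta$. Since $\chi$ is bounded, (2) gives

$$\begin{aligned}
\dot X_i&=-(LX)_i-v_ik_e(X_i-Y_i)+a\sum_{j\in\bar{\mathcal N}_i\cap\mathcal V_{l^-}}\tilde w_{ij}(t)\chi(X_j)+O(\eta),\\
\dot Y_i&=-k_e(1+v_i)Y_i+v_ik_eX_i .
\end{aligned}\tag{14}$$

Here the $\tilde w_{ij}$ are nonnegative and sum to one, and the remainder is uniform in time.

*Step 3: a growing lower barrier.* The function $\chi$ is positive and unimodal on $(0,\infty)$, with $\chi'(0)=1$. So there is $\tau_*>0$ such that

$$a\chi(z)\ge a'u\qquad\text{whenever }0<u\le\tau_*x_0\text{ and }u\le z\le C_0 . \tag{15}$$

Let $\gamma=(a'-\nu)/2$, and let $\tau$ solve $\dot\tau=\gamma\tau(1-\tau/\tau_*)$ with $\tau(0)=\sqrt\eta<\tau_*$. Then $\tau$ increases to $\tau_*$.

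We claim that $X>\tau\mathbf x$ entrywise at all times. This holds at time zero. Suppose that equality first occurs at some drone $i\in\mathcal V_l$. Up to that time $X\ge0$, so $Y\ge0$ by (14). At that time, $(LX)_i\le\tau(L\mathbf x)_i$. Then (12), (14) and (15) give

$$\dot X_i\ge(a'-\nu)\tau x_{l^-}-O(\eta)\ge2\gamma\tau x_l-O(\eta)>\dot\tau x_l .$$

The last inequality holds for small $\eta$, because $\tau\ge\sqrt\eta$ and $\dot\tau\le\gamma\tau$. This is impossible at a first contact, which proves the claim.

Hence $\liminf_tX_i\ge\tau_*x_N=:b_0$ for every $i$. ∎

Theorems 2 and 3(a) together answer the question of Section 2.4:

$$\boxed{\ \Gamma_n=\Big(\frac17+o(1)\Big)\ln n\ }$$

Theorem 3(b) shows that the constant $\mathrm e/4$ is optimal in both Theorem 1(a) and Theorem 1(b).

**Remark 1.** The failure persists if $\bar\Delta$ is taken to be the confidence bound of Srinivas et al. (2012) at the target pose. In Lemma 5, the variance at that pose is $O(1/M)$, while the confidence multiplier grows only polylogarithmically in $M$. So that bound can also be made arbitrarily small.

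**Remark 2.** The logarithm is caused by the point at which the experts are evaluated. Suppose that neighbors evaluate their experts at the requesting drone's estimate, in the manner of Yang et al. (2021). Then $r_i$ replaces $r_i^*$ in (4), and (7) with $F(z)=z^2$ shows that $\lambda_H>2L_\mu$ suffices on every network. The cost is one additional GP evaluation per neighbor.

## 5. Numerical Example

The simulation of Saito et al. (2022) uses $k_s=70$ and $L_\mu=3.3$. For these values, Theorem 1 with $q=2$ and $\varepsilon=1/8$ gives $\kappa_2>0$ whenever $\lambda_H\ge2.69L_\mu$. The required ratios $\lambda_H/L_\mu$ compare as follows.

| $n$ | 3 | 6 | 100 | 1000 |
|---|---|---|---|---|
| Condition (1) | 2.15 | 2.71 | 8.64 | 25.6 |
| Theorem 1 | 2.69 | 2.69 | 2.69 | 2.69 |

At these values, (1) is less demanding for $n\le5$, and Theorem 1 is less demanding for $n\ge6$. Theorem 1 is the result to use for design, since Theorem 2 gives no explicit $n_0$.

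## 6. Conclusion

In this paper, we showed that the square-root factor in the gain condition for distributed GP based visual pursuit can be reduced to $(\frac17+o(1))\ln n$ and no further. In terms of the maximum degree, or of $L_\mu/k_s$, the optimal coefficient of the logarithm is $\mathrm e/4$. These results concern fixed undirected unweighted graphs with fixed visibility, isotropic translational gains, and angle errors below $\pi/2$.

The lower bounds are worst-case statements. They use large networks, datasets of very unequal quality, and a target at an unstable equilibrium of its velocity field. Anisotropic gains and time-varying graphs are not covered.
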